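\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}_{N}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\LARGE\bf A Short Proof of an Optimal Output Consensus Theorem for Linear Agents Over Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Ji and Wang proved that, for suitable gains, a distributed controller drives the outputs of heterogeneous linear agents exponentially to the minimizer of a sum of local costs. They assume a strongly connected digraph, a rank condition on the agents, and strongly convex local costs with globally Lipschitz gradients. This paper gives a short, self-contained proof of their theorem. When the ratio of the two gains is fixed, their size only sets the speed of one linear system, and a scalar identity shows that this system is stable if the ratio is small enough. For large gains, what remains is the gradient flow of the global cost. The proof needs strong convexity only of the sum of the costs, and it covers observer-based output feedback for detectable agents with the same gains.
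\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, a group of agents minimizes a sum of private cost functions by exchanging information with neighbors. A standard continuous-time method adds proportional-integral (PI) coupling to local gradient descent \cite{wang,kia}. If the network is directed and unbalanced, each gradient has to be rescaled by an entry of the left null vector of the Laplacian. The agents can estimate this vector online, as in \cite{xi} for discrete time and in \cite{zhu} for continuous time.

In the optimal output consensus (OOC) problem, the decision variables are the outputs of dynamical systems. Zhang, Liu, Ji and Wang \cite{zhang} combine the estimator of \cite{zhu} with the matrix equations of \cite{li} to solve the OOC problem for heterogeneous linear agents over unbalanced digraphs. Their proof rests on a specially constructed Lyapunov function. Its cross terms are controlled by diagonalizing a symmetrized Laplacian, applying vectorization and trace identities, and tuning three coupled inequalities. A theorem on vanishing perturbations and a theorem on input-to-state stability then account for the estimator. Output feedback requires a further Lyapunov computation.

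Related analyses on digraphs also construct a quadratic form by hand and estimate its derivative through the symmetrized Laplacian. This is done in \cite{kia} for single integrators on balanced digraphs. It is also done in the recent work \cite{antsaklis}, which allows unbalanced digraphs and nonconvex local costs, but treats a different algorithm for single integrators with a known left null vector.

We follow the strong coupling viewpoint instead: a tightly coupled network splits into a slow weighted mean and a fast disagreement \cite{panteley,maghenem}. Lee and Shim \cite{lee} have applied this viewpoint to PI-coupled optimization algorithms in which only the sum of the costs is convex. Our final estimate uses the usual composite function of singular perturbation theory \cite[Ch.~11]{khalil}, as \cite{maghenem} does for proportional coupling on digraphs. These ideas are not new. The contribution is to show that they remove the technical core of the proof in \cite{zhang}, with the following outcome.

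1) Theorem~1 of \cite{zhang} is proved for the same controller and the same agents. Along a ray $\gamma_2=\beta\gamma_1$ in the plane of the two gains, all coupling terms form $\gamma_1$ times a fixed linear operator. The asymmetry of the graph then matters only through the eigenvalues of this operator, which a scalar identity locates. The only results quoted are the Perron--Frobenius theorem and the solvability of the Lyapunov equation.

2) The argument gives more at no extra cost. The local costs need globally Lipschitz gradients, but only their sum has to be strongly convex. The gain threshold does not involve the agent matrices. For detectable agents, the output feedback result \cite[Theorem~2]{zhang} follows in a few lines.

Sections~\ref{sec:pre} and~\ref{sec:prob} contain the background and the assumptions. The theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes. The Appendix, on which the theorems do not depend, recovers the explicit gain range found within the proof in \cite{zhang}.

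\textit{Notations}: We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one$ for the all-ones vector, and $\otimes$ for the Kronecker product. Omitting the agent index denotes stacking, as in $x=\col(x_1,\dots,x_N)$. The stacked output is $Y$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the gains, but not on time or on the initial state.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $\mathcal G$ be a digraph on $N\ge2$ nodes, with weight $a_{ij}>0$ if node $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian $\mathcal L$ is defined by $(\mathcal Lw)_i=\sum_j a_{ij}(w_i-w_j)$. The next facts are classical, and we include the proof for completeness.

\begin{lemma}\label{lem:graph}
Let $\mathcal G$ be strongly connected.
\begin{itemize}
\item[(i)] There is a positive vector $r$ with $r^\T\mathcal L=0$ and $r^\T\one=1$. The eigenvalues of $\mathcal L$ on the invariant subspace $r^\perp$ have positive real parts.
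\item[(ii)] Each diagonal entry $[e^{-\mathcal Lt}]_{ii}$ is positive for $t\ge0$ and tends to $r_i$ exponentially.
\end{itemize}
\end{lemma}

\begin{proof}
For large $\tau$, the matrix $S=I-\mathcal L/\tau$ is nonnegative, irreducible and row-stochastic. By the Perron--Frobenius theorem \cite[Ch.~8]{horn}, its spectral radius $1$ is an algebraically simple eigenvalue with a positive left eigenvector $r$, which we normalize. Thus the eigenvalues of $\mathcal L$ lie in the disk $|\mu-\tau|\le\tau$, and $\ker\mathcal L$ is spanned by $\one\notin r^\perp$. This proves (i). It follows that $e^{-\mathcal Lt}-\one r^\T=e^{-\mathcal Lt}(I-\one r^\T)$ decays exponentially. Finally, $e^{-\mathcal Lt}=e^{-\tau t}e^{\tau tS}\ge e^{-\tau t}I$ entrywise.
\end{proof}

Let $\lambda>0$ be the smallest real part of a nonzero eigenvalue of $\mathcal L$, and let $r_{\min}=\min_i r_i$. For stacked vectors with blocks in $\R^q$, put
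\[
L=\mathcal L\otimes I_q,\qquad \Pi=(I_N-\one r^\T)\otimes I_q .
\]
Then $\Pi$ is a projection onto $\W=\{w:\sum_i r_iw_i=0\}$, and $\Pi L=L\Pi=L$. Every eigenvalue of $L$ on $\W$ has real part at least $\lambda$.

\subsection{Convex Analysis}
A differentiable function $f$ on $\R^q$ is $m$-strongly convex, where $m>0$, if $(y-y')^\T(\nabla f(y)-\nabla f(y'))\ge m\|y-y'\|^2$ for all $y,y'$. Such a function has exactly one minimizer, and its gradient vanishes there.

\subsection{Linear System Theory}
A linear operator $F$ on a Euclidean space is Hurwitz if all its eigenvalues have negative real parts. By Lyapunov's theorem \cite[Theorem~4.6]{khalil}, there is then a symmetric positive definite operator $P$ on that space such that
\begin{equation}\label{eq:lyap}
2\xi^\T PF\xi=-\|\xi\|^2\quad\text{for all }\xi .
\end{equation}

\section{Problem Formulation}\label{sec:prob}

Agent $i\in\{1,\dots,N\}$ has the dynamics
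\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{p_i}$ and $y_i\in\R^q$, and it holds a differentiable cost $f_i:\R^q\to\R$. The goal is to bring every output to the minimizer $y^*$ of $f=\sum_i f_i$. We write $Y^*=\one\otimes y^*$.

\begin{assumption}\label{as:cost}
Each $\nabla f_i$ is globally Lipschitz with constant $M$, and the sum $f$ is $m$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:graph}
The digraph $\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{as:rank}
Each pair $(A_i,B_i)$ is stabilizable, and
\[
\operatorname{rank}\begin{bmatrix}C_iB_i&0\\-A_iB_i&B_i\end{bmatrix}=n_i+q .
\]
\end{assumption}

\begin{remark}
Assumptions~\ref{as:graph} and~\ref{as:rank} are those of \cite{zhang}. Assumption~\ref{as:cost} is weaker than its counterpart there, which requires every $f_i$ to be strongly convex.
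\end{remark}

The matrix in Assumption~\ref{as:rank} has full row rank, so it maps some $\col(\Upsilon_i,\Phi_i)$ to $\col(I_q,0)$. Setting $\Psi_i=B_i\Upsilon_i$ gives a solution of the matrix equations of \cite{li},
\begin{equation}\label{eq:reg}
C_i\Psi_i=I_q,\qquad B_i\Phi_i=A_i\Psi_i,\qquad B_i\Upsilon_i=\Psi_i .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Distributed state feedback controller}

Take any solution of \eqref{eq:reg} and any $K_i$ for which $A_i-B_iK_i$ is Hurwitz. The controller of \cite{zhang} is
\begin{subequations}\label{eq:ctrl}
\begin{align}
u_i&=-K_ix_i+\Upsilon_i\omega_i-(\Phi_i-K_i\Psi_i)\rho_i,\label{eq:u}\\
\dot\rho_i&=\omega_i:=-\frac{\nabla f_i(y_i)}{z_i^i}-\gamma_1(LY)_i-\gamma_2v_i,\\
\dot v_i&=\gamma_1(LY)_i,\\
\dot z_i&=-\textstyle\sum_j a_{ij}(z_i-z_j).
\end{align}
\end{subequations}
Here $\rho_i,v_i\in\R^q$, and $z_i^i$ is the $i$th entry of $z_i\in\R^N$. Initially $v_i(0)=0$ and $z_i(0)$ is the $i$th unit vector, while $x(0)$ and $\rho(0)$ are arbitrary.

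The matrix with rows $z_i^\T(t)$ is $e^{-\mathcal Lt}$. By Lemma~\ref{lem:graph}, $1/z_i^i$ is therefore continuous and bounded, and it tends to $1/r_i$ exponentially. The equations for $(x,\rho,v)$ are globally Lipschitz, so their solutions exist for all $t\ge0$.

If $\gamma_2=\beta\gamma_1$, the coupling terms in \eqref{eq:ctrl} are $\gamma_1$ times the operator in the following lemma.

\begin{lemma}\label{lem:F}
Under Assumption~\ref{as:graph}, if $0<\beta\le\lambda$, then
\[
F=\begin{bmatrix}-L&-\beta I\\ L&0\end{bmatrix}
\]
is Hurwitz as an operator on $\W\times\W$.
\end{lemma}

\begin{proof}
Suppose that $\col(\delta,\eta)$ is a complex eigenvector whose eigenvalue $s$ has $\re s\ge0$. The second row gives $L\delta=s\eta$, so $\eta\ne0$ because $L$ is invertible on $\W$. The sum of the rows gives $s\delta=-(s+\beta)\eta$, and applying $L$ yields $s^2\eta=-(s+\beta)L\eta$. Hence $L$ has on $\W$ the eigenvalue
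\begin{equation}\label{eq:key}
\mu=-\frac{s^2}{s+\beta}=\beta-s-\frac{\beta^2}{s+\beta}.
\end{equation}
The last expression shows that $\re\mu<\beta\le\lambda$, a contradiction.
\end{proof}

\begin{remark}
The equation $s^2+\mu s+\beta\mu=0$ behind \eqref{eq:key} is familiar from second-order consensus, where an exact stability criterion is known \cite{yu}. The sufficient condition above is all that we need.
\end{remark}

The following theorem contains \cite[Theorem~1]{zhang}, which asserts exponential convergence for some pair of positive gains.

\begin{theorem}\label{thm:state}
Let Assumptions~\ref{as:cost}--\ref{as:rank} hold, and fix $\beta\in(0,\lambda]$. There is $\gamma^*>0$, determined by $\beta$, the graph and the costs, with the following property. If $\gamma_1>\gamma^*$ and $\gamma_2=\beta\gamma_1$, then there are $c,\alpha>0$ such that every solution of \eqref{eq:plant} and \eqref{eq:ctrl}, initialized as above, satisfies
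\begin{equation}\label{eq:claim}
\|Y(t)-Y^*\|\le c\kappa e^{-\alpha t},\qquad t\ge0,
\end{equation}
where $\kappa=1+\|x(0)\|+\|\rho(0)\|$.
\end{theorem}

\begin{proof}
Step 1: The agent dynamics and the estimator contribute only a decaying term. Put $\varepsilon_i=x_i-\Psi_i\rho_i$. By \eqref{eq:reg} and \eqref{eq:u},
\[
\dot\varepsilon_i=(A_i-B_iK_i)\varepsilon_i,\qquad y_i=\rho_i+C_i\varepsilon_i .
\]
Consequently,
\begin{equation}\label{eq:y}
\dot y_i=-\frac{\nabla f_i(y_i)}{r_i}-\gamma_1(LY)_i-\gamma_2v_i+d_i,
\end{equation}
where $d_i=C_i\dot\varepsilon_i+(1/r_i-1/z_i^i)\nabla f_i(y_i)$. Both $\dot\varepsilon_i$ and $1/r_i-1/z_i^i$ decay exponentially, and $\nabla f_i$ is Lipschitz. Hence, for some $a>0$ independent of the initial state,
\begin{equation}\label{eq:d}
\|d\|\le ce^{-at}\big(\kappa+\|Y-Y^*\|\big).
\end{equation}

Step 2: The mean is separated from the disagreement. Define
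\begin{gather*}
\bar y=\textstyle\sum_i r_iy_i,\qquad \sigma=\bar y-y^*,\qquad \delta=\Pi Y,\\
\eta_i=v_i+\frac{\nabla f_i(y^*)}{\gamma_2r_i},\qquad
h_i=\frac{\nabla f_i(y_i)-\nabla f_i(y^*)}{r_i},
\end{gather*}
so that $y_i-y^*=\sigma+\delta_i$. We have $\eta\in\W$ at all times, because $v(0)=0$, $\dot v\in\W$ and $\sum_i\nabla f_i(y^*)=0$. In these variables,
\begin{equation}\label{eq:Y}
\dot Y=-\gamma_1L\delta-\gamma_2\eta+d-h,\qquad \dot\eta=\gamma_1L\delta .
\end{equation}
Let $\xi=\col(\delta,\eta)\in\W\times\W$. Taking the weighted mean of the first equation, and then its image under $\Pi$, we obtain
\begin{subequations}\label{eq:split}
\begin{align}
\dot\sigma&=-\textstyle\sum_i\nabla f_i(\bar y+\delta_i)+\sum_i r_id_i,\\
\dot\xi&=\gamma_1F\xi+\col\big(\Pi(d-h),0\big).
\end{align}
\end{subequations}

Step 3: A large $\gamma_1$ dominates the interaction of the two parts. By Lemma~\ref{lem:F}, there is a positive definite $P$ satisfying \eqref{eq:lyap} on $\W\times\W$. It does not depend on $\gamma_1$. Set
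\[
V=\|\sigma\|^2+\xi^\T P\xi ,
\]
and note that $\|Y-Y^*\|\le c\sqrt V$ and $V(0)\le c\kappa^2$. Assumption~\ref{as:cost} gives
\begin{gather*}
\sigma^\T\textstyle\sum_i\nabla f_i(\bar y+\delta_i)\ge m\|\sigma\|^2-M\sqrt N\|\sigma\|\|\xi\|,\\
\|h\|\le M\sqrt N\big(\|\sigma\|+\|\xi\|\big)/r_{\min}.
\end{gather*}
With $k=2M\sqrt N(1+\|P\|\|\Pi\|/r_{\min})$, it follows from \eqref{eq:split} that
\[
\dot V\le-2m\|\sigma\|^2+k\|\sigma\|\|\xi\|-(\gamma_1-k)\|\xi\|^2+c\sqrt V\|d\| .
\]
The first three terms are a negative definite form in $(\|\sigma\|,\|\xi\|)$ as soon as
\[
\gamma_1>\gamma^*:=k+\frac{k^2}{8m}.
\]
In view of \eqref{eq:d}, there is then $\alpha\in(0,a/2)$ such that
\begin{equation}\label{eq:V}
\dot V\le-2\alpha V+ce^{-at}(\kappa^2+V).
\end{equation}
Thus $U=\kappa^2+e^{2\alpha t}V$ satisfies $\dot U\le ce^{-(a-2\alpha)t}U$. The coefficient is integrable on $[0,\infty)$, so $U(t)\le cU(0)\le c\kappa^2$. This gives $V\le c\kappa^2e^{-2\alpha t}$, and \eqref{eq:claim} follows.
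\end{proof}

\begin{remark}
Since $\eta$ and $\varepsilon$ decay exponentially, the internal states converge exponentially as well: $v_i\to-\nabla f_i(y^*)/(\gamma_2r_i)$, $\rho_i\to y^*$ and $x_i\to\Psi_iy^*$.
\end{remark}

\begin{remark}
In \cite{zhang}, the derivative of the Lyapunov function contains a cross term between the outputs and $v$ that grows with $\gamma_2$. The symmetrized Laplacian and the trace computations serve to absorb it. Here both gains sit inside $\gamma_1F$, so the remaining cross term has a coefficient $k$ that stays fixed as the gains grow. The variable $\varepsilon$ also appears in \cite{zhang}, as part of the Lyapunov function. Treating it as a decaying input is what removes the agent matrices from $\gamma^*$.
\end{remark}

\subsection{Distributed observer-based output feedback controller}

Suppose that each $(A_i,C_i)$ is detectable, and take $H_i$ with $A_i-H_iC_i$ Hurwitz. The output feedback controller of \cite{zhang} replaces \eqref{eq:u} by
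\begin{equation}\label{eq:obs}
\begin{aligned}
u_i&=-K_i\hat x_i+\Upsilon_i\omega_i-(\Phi_i-K_i\Psi_i)\rho_i,\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),
\end{aligned}
\end{equation}
where $\hat x(0)$ is arbitrary.

\begin{theorem}\label{thm:output}
Let Assumptions~\ref{as:cost}--\ref{as:rank} hold, and let each $(A_i,C_i)$ be detectable. Then Theorem~\ref{thm:state} remains true when \eqref{eq:u} is replaced by \eqref{eq:obs}, with the same $\gamma^*$ and with $\kappa=1+\|x(0)\|+\|\rho(0)\|+\|\hat x(0)\|$.
\end{theorem}

\begin{proof}
Solutions exist for all $t\ge0$ as before. With $\breve x_i=x_i-\hat x_i$, we now have
\[
\dot\varepsilon_i=(A_i-B_iK_i)\varepsilon_i+B_iK_i\breve x_i,\quad
\dot{\breve x}_i=(A_i-H_iC_i)\breve x_i .
\]
This linear system is block triangular with Hurwitz diagonal blocks, so $\dot\varepsilon_i$ still decays exponentially. Hence \eqref{eq:y} and \eqref{eq:d} hold, and Steps 2 and 3 apply unchanged.
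\end{proof}

\section{Illustrative Example}\label{sec:ex}

Take four agents with scalar outputs that satisfy Assumption~\ref{as:rank}. Connect them by the unbalanced digraph of \cite[Example~1]{zhang} with unit weights, so that
\[
\mathcal L=\begin{bmatrix}1&0&-1&0\\-1&2&0&-1\\0&-1&1&0\\0&0&-1&1\end{bmatrix},\qquad
r=\frac15\begin{bmatrix}1\\1\\2\\1\end{bmatrix}.
\]
The eigenvalues of $\mathcal L$ are $0$, $1$ and $2\pm\mathrm i$, so $\lambda=1$. Assign the costs
\begin{align*}
f_1&=y-y^2/2,& f_2&=\sin y,\\
f_3&=(y-1)^2,& f_4&=y^2/2 .
\end{align*}
Neither $f_1$ nor $f_2$ is convex, so the theorems of \cite{zhang} do not apply. However, $f''=2-\sin y\ge1$ and $f'(0)=0$. Assumption~\ref{as:cost} thus holds with $m=1$ and $M=2$, and $y^*=0$. By Theorem~\ref{thm:state} with $\beta=1$, all outputs tend to zero exponentially whenever the common gain $\gamma_1=\gamma_2$ is large enough.

\section{Conclusion}\label{sec:con}

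Fixing the ratio of the two gains reduces the OOC theorem of \cite{zhang} to the identity \eqref{eq:key} and one scalar differential inequality. For strongly connected digraphs, agents satisfying the rank condition and costs with globally Lipschitz gradients, this yields exponential convergence whenever the global cost is strongly convex, the gain ratio is at most $\lambda$, and the gains exceed a threshold depending on that ratio. The threshold is only sufficient and, like the conditions in \cite{zhang}, uses global information about the graph.

\appendix[An Explicit Range of Gains]

The theorems of \cite{zhang} assert only that suitable gains exist, but the proof there also supplies explicit ones. Suppose that each $f_i$ is $m_0$-strongly convex. Let $R=\diag(r_i)$ and $C=\diag(C_i)$, and let $\lambda_2$ be the second smallest eigenvalue of $\bar{\mathcal L}=(R\mathcal L+\mathcal L^\T R)/2$. The state feedback conditions in \cite{zhang} are that, for some $\theta>(M^2+\|C\|^2)/(2m_0)$,
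\[
\gamma_2r_{\min}>\frac{5\theta}{4}+\frac{\|C\|^2}{4\theta},\qquad
\gamma_1\lambda_2>\frac{\gamma_2^2}{\theta}.
\]
They give $\gamma_2>\gamma_2r_{\min}>\theta>M^2/(2m_0)$, and hence imply \eqref{eq:gains} below. To cover all these gains, it suffices to use in Step~3 an explicit function of the type introduced in \cite{kia}.

\begin{proposition}
Let Assumptions~\ref{as:cost}--\ref{as:rank} hold, and let each $f_i$ be $m_0$-strongly convex. If
\begin{equation}\label{eq:gains}
\gamma_2>\frac{M^2}{4m_0r_{\min}},\qquad \gamma_1\lambda_2\ge\gamma_2,
\end{equation}
then \eqref{eq:claim} holds under the controller \eqref{eq:ctrl}. For detectable agents it also holds under \eqref{eq:obs}, with $\kappa$ as in Theorem~\ref{thm:output}.
\end{proposition}

\begin{proof}
Use the inner product $\langle w,w'\rangle=\sum_i r_iw_i^\T w'_i$ and its norm $|\cdot|\le\|\cdot\|$. For this inner product, $\Pi$ is the orthogonal projection onto $\W$. From $r^\T\mathcal L=0$ we get $\langle w,Lw\rangle=\frac12\sum_{i,j}r_ia_{ij}\|w_i-w_j\|^2$. Hence $\bar{\mathcal L}$ is positive semidefinite with kernel spanned by $\one$. For $\delta\in\W$, therefore,
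\[
\langle\delta,L\delta\rangle\ge\lambda_2\min_{p\in\R^q}\|\delta-\one\otimes p\|^2\ge\lambda_2|\delta|^2 .
\]
Relations \eqref{eq:d} and \eqref{eq:Y} hold for all positive gains and for both controllers. Put $\tilde Y=Y-Y^*$, $\zeta=\delta+\eta$ and $V=|\tilde Y|^2+|\zeta|^2$. Since $\dot\zeta=\Pi(d-h)-\gamma_2\eta$ and $\langle\delta+\zeta,\eta\rangle=|\zeta|^2-|\delta|^2$, we find
\begin{align*}
\tfrac12\dot V&=\langle\tilde Y+\zeta,d-h\rangle-\gamma_1\langle\delta,L\delta\rangle+\gamma_2|\delta|^2-\gamma_2|\zeta|^2\\
&\le-m_0\|\tilde Y\|^2+M\|\tilde Y\|\|\zeta\|-\gamma_2r_{\min}\|\zeta\|^2\\
&\quad+\sqrt{2V}\|d\| .
\end{align*}
The quadratic form is negative definite by \eqref{eq:gains}. Thus \eqref{eq:V} holds, and the proof ends as in Step~3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{wang}
J.~Wang and N.~Elia, ``Control approach to distributed optimization,'' in \emph{Proc. 48th Annual Allerton Conference on Communication, Control, and Computing}, 2010, pp.~557--561.

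\bibitem{kia}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol.~55, pp.~254--264, 2015.

\bibitem{xi}
C.~Xi, V.~S. Mai, R.~Xin, E.~H. Abed, and U.~A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~10, pp.~3558--3565, 2018.

\bibitem{zhu}
Y.~Zhu, W.~Yu, G.~Wen, and W.~Ren, ``Continuous-time coordination algorithm for distributed convex optimization over weight-unbalanced directed networks,'' \emph{IEEE Transactions on Circuits and Systems II: Express Briefs}, vol.~66, no.~7, pp.~1202--1206, 2019.

\bibitem{zhang}
J.~Zhang, L.~Liu, H.~Ji, and X.~Wang, ``Optimal output consensus of heterogeneous linear multi-agent systems over weight-unbalanced directed networks,'' arXiv:2111.08471, 2021.

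\bibitem{li}
Z.~Li, Z.~Wu, Z.~Li, and Z.~Ding, ``Distributed optimal coordination for heterogeneous linear multiagent systems with event-triggered mechanisms,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~4, pp.~1763--1770, 2020.

\bibitem{antsaklis}
W.~Li, P.~J. Antsaklis, and H.~Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196, 2026.

\bibitem{panteley}
E.~Panteley and A.~Lor\'ia, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8, pp.~3758--3773, 2017.

\bibitem{maghenem}
M.~Maghenem, E.~Panteley, and A.~Lor\'ia, ``Singular-perturbations-based analysis of dynamic consensus in directed networks of heterogeneous nonlinear systems,'' arXiv:2205.15646, 2022.

\bibitem{lee}
S.~Lee and H.~Shim, ``Blended dynamics approach to distributed optimization: Sum convexity and convergence rate,'' \emph{Automatica}, vol.~141, 2022.

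\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{yu}
W.~Yu, G.~Chen, and M.~Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol.~46, no.~6, pp.~1089--1095, 2010.

\end{thebibliography}

\end{document}
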